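# Dimension doubling under linearized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** LOT Wassmap represents probability measures by their optimal transport maps from a reference measure, and then looks for low-dimensional structure among the maps. We ask whether the maps have the same intrinsic dimension as the measures. For a flat or smooth $d$-dimensional family of measures supported in a fixed ball, we prove that the maps form a set of dimension at most $2d$. Generic flat families of point clouds attain this value. For families of class $C^{1,\alpha}$ the sharp bound is $4d/(1+\alpha)$, even for data arbitrarily close to being flat and compatible. If the maps are compared in $L^1$ instead of $L^2$, a smooth family keeps its dimension exactly. The upper bounds require no regularity of the measures or of their transport maps.

## 1. Introduction

Manifold learning rests on the hypothesis that a dataset has few degrees of freedom. For data in the Wasserstein space $W_2(\mathbb R^n)$, this means that the measures belong to a family $\{\mu_\theta\}$ indexed by a set $\Xi\subset\mathbb R^d$. Wassmap [7] estimates $\Xi$ from pairwise Wasserstein distances. The LOT Wassmap algorithm of Cloninger, Hamm, Khurana and Moosmüller [4] avoids those distances by using linearized optimal transport (LOT) [17]. It fixes a reference $\sigma$ and applies a truncated SVD to samples from
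$$\mathcal M=\{T_\sigma^{\mu_\theta}:\theta\in\Xi\}\subset L^2(\sigma),$$
where $T_\sigma^\mu$ is the optimal map from $\sigma$ to $\mu$.

The hypothesis concerns the measures, whereas the algorithm sees only $\mathcal M$. This raises the question we study:

> *If the data form a $d$-dimensional manifold in Wasserstein space, what is the dimension of its LOT embedding?*

The guarantees of [4] bound an additive error in the distances under approximate compatibility. They do not address this question, nor references that are unrelated to the data. Our answer has two parts.

1. **Upper bounds.** We bound the covering numbers of $\mathcal M$ using only the smoothness of the family in $\theta$.
2. **Sharpness.** We attain the bound for every order of smoothness between $C^1$ and $C^{1,1}$. For flat families of point clouds, it is attained generically.

### 1.1. Previous work

We know of no earlier study of the dimension of $\mathcal M$, but Hölder estimates for $\mu\mapsto T_\sigma^\mu$ imply bounds on it. An estimate of Ambrosio, reported by Gigli [6], gives the exponent $1/2$ at targets whose transport map is Lipschitz. For arbitrary targets in a ball, Delalande and Mérigot [5] obtained $1/6$, and Mérigot [12] improved this to $1/4$; see also [3, 11]. For uniform references on convex bodies the sharp exponent in $W_2$ is $1/3$ [15], and this extends to log-concave references [18]. The resulting dimension bounds are $4d$ in general and $3d$ in the log-concave case, however smooth the family is.

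In the other direction, the rotating pair of Dirac masses in [13] implicitly gives a curve whose embedding has dimension two.

### 1.2. Dimension guarantees

**Theorem 1.1** (Informal version of Theorems 3.1, 4.2 and 5.1). *Consider a $d$-dimensional family of measures supported in a fixed ball of $\mathbb R^n$, $n\ge2$. Let the density of $\sigma$ be bounded above and below on a convex body.*

1. *If the family is flat or of class $C^{1,1}$, then $\dim\mathcal M\le2d$.*
2. *For every such $\sigma$, equality holds for generic flat families of point clouds with enough points.*
3. *Over all such $\sigma$ and all families of class $C^{1,\alpha}$, $0\le\alpha\le1$, the largest value of $\dim\mathcal M$ is $4d/(1+\alpha)$.*

We add three comments.

- Parts 1 and 2 also hold for Gaussian references.
- Part 1 cannot be deduced from a Hölder estimate. There are affine families on which the embedding has no Hölder exponent above $1/4$ (Remark 5.4). Instead, we control all the maps by one convex function on $\Xi$ and use its gradient to change coordinates.
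- Approximate compatibility does not protect the dimension. The extremal families in part 3 can be taken $\varepsilon$-compatible for any $\varepsilon>0$.

### 1.3. Consequences for LOT Wassmap

**Corollary 1.2** (Informal version of Corollary 3.2). *On a flat or smooth $d$-dimensional family, the variance left after $k$ LOT Wassmap components is $O(k^{-1/d})$. No compatibility between the reference and the data is needed.*

The same argument with the Hölder exponents $1/4$ and $1/3$ gives only $k^{-1/(2d)}$ and $k^{-2/(3d)}$. We also show that the doubling disappears when the same maps are compared in $L^1(\sigma)$, and that no other $L^q$ norm has this property.

### 1.4. Organization of the paper

Section 2 fixes notation, and Section 3 proves the upper bounds. Sections 4 and 5 give matching lower bounds for point clouds and for families of limited smoothness. Section 6 works out a rotation manifold explicitly. Two helper lemmas are proved in Appendix A, and the building blocks for Section 5 are constructed in Appendix B.

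## 2. Notation and Background

| Notation | Meaning |
|---|---|
| $\mathcal P_R$ | Probability measures on the closed ball of radius $R$ in $\mathbb R^n$ |
| $\Xi$ | Compact convex subset of $\mathbb R^d$ with nonempty interior |
| $T_\theta$ | The optimal map $T_\sigma^{\mu_\theta}$ |
| $\Vert\cdot\Vert_q$, $\Vert\cdot\Vert_\mu$ | Norms of $L^q(\sigma;\mathbb R^n)$, $1\le q<\infty$, and of $L^2(\mu;\mathbb R^n)$ |
| $\mathcal N_q(\varepsilon)$ | Least number of sets of $L^q$-diameter at most $\varepsilon$ covering $\mathcal M$ |
| $\dim_q\mathcal M$ | Hausdorff dimension of $\mathcal M$ in $L^q(\sigma)$ |

Positive constants $c,C$ may change between occurrences.

### 2.1. Reference measures

A measure $\sigma\in W_2(\mathbb R^n)$ with density $f_\sigma$ is *admissible* if
$$S_j:=\int_{\mathbb R^{n-1}}\operatorname*{ess\,sup}_{x_j}f_\sigma(x)\prod_{i\ne j}dx_i<\infty\qquad(j=1,\dots,n).$$
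We then set $K_\sigma=\sum_j\sqrt{S_j}$. We call $\sigma$ *positive* if it is concentrated on an open convex set $\Omega$ and $f_\sigma$ is bounded away from zero on compact subsets of $\Omega$. The references of [4, Assumption 4.1(i)] have both properties, as do nondegenerate Gaussians.

### 2.2. Linearized optimal transport

By Brenier's theorem [2], $T_\sigma^\nu$ is the $\sigma$-a.e. unique gradient of a convex function $\phi$ that pushes $\sigma$ to $\nu$. If $\nu\in\mathcal P_R$, we may take $\phi$ to be $R$-Lipschitz on $\mathbb R^n$, by replacing it with the supremum of its affine minorants with slopes in $\operatorname{supp}\nu$. For finitely supported $\nu$, this is a maximum of affine functions, one per atom. The region sent to an atom is called its *cell*.

The LOT distance is $W^{\rm LOT}_{2,\sigma}(\mu,\nu)=\|T_\sigma^\mu-T_\sigma^\nu\|_2$. All our results concern this population distance, which the empirical distances of [4] approximate.

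A map $g$ is *compatible* with $\sigma$ and $\mu$ if $T_\sigma^{g_\sharp\mu}=g\circ T_\sigma^\mu$. A set of maps is *$\varepsilon$-compatible* if each member is within $\varepsilon$ of a compatible map in $L^2(\mu)$. These are the definitions used in [4], except that we allow atomic $\mu$.

We use the maximal correlation
$$F(\nu)=\max\{\mathbb E\langle U,Y\rangle:U\sim\sigma,\ Y\sim\nu\}=\int\langle x,T_\sigma^\nu(x)\rangle\,d\sigma(x).$$
Gluing couplings and applying Cauchy–Schwarz gives
$$|F(\nu)-F(\nu')|\le M_\sigma W_2(\nu,\nu'),\qquad M_\sigma^2=\int|x|^2\,d\sigma. \tag{1}$$

### 2.3. Families of measures

**Definition 2.1.** Let $1\le s\le2$. A family $\{\mu_\theta\}_{\theta\in\Xi}\subset\mathcal P_R$ has *order $s$*, with constant $L$, if every pair $\mu_\theta,\mu_{\theta'}$ has a coupling $(X,X')$ such that
$$(\mathbb E|X-X'|^2)^{1/2}\le L|\theta-\theta'|,\qquad W_2\Big(\operatorname{Law}\tfrac{X+X'}2,\ \mu_{(\theta+\theta')/2}\Big)\le L|\theta-\theta'|^s.$$

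Order $1$ just means Lipschitz in $W_2$. The definition covers both data models of [4].

- **Flat families.** If $W_2(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|$, the family has order $2$. Indeed, glue optimal couplings $(X,Z)$ and $(Z,X')$ with $Z\sim\mu_{(\theta+\theta')/2}$. The $L^2$ triangle inequality for $X,Z,X'$ is then an equality with equal summands, so $Z=(X+X')/2$.
- **Pushforwards of a template.** Let $\mu_\theta=(h_\theta)_\sharp\mu\in\mathcal P_R$, where $\theta\mapsto h_\theta\in L^2(\mu)$ is of class $C^{1,s-1}$ (we read $C^{1,0}$ as $C^1$). Taylor's formula, applied to the coupling $(h_\theta,h_{\theta'})$, shows that the family has order $s$.

### 2.4. Dimension

A bound $\mathcal N_q(\varepsilon)\le C\varepsilon^{-D}$ implies that the upper box dimension and the Hausdorff dimension of $\mathcal M$ are at most $D$.

For lower bounds we use the *mass distribution principle*. Let $\Xi'\subset\Xi$ have positive volume. Suppose that, for small $\varepsilon$, each subset of $\Xi'$ whose image has $L^q$-diameter at most $\varepsilon$ has outer volume at most $C\varepsilon^D$. Then $\dim_q\mathcal M\ge D$.

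## 3. Main Theorem

**Theorem 3.1.** *Let $\sigma$ be admissible and let $\{\mu_\theta\}_{\theta\in\Xi}\subset\mathcal P_R$ have order $s$. Then*
$$\mathcal N_q(\varepsilon)\le C\varepsilon^{-2qd/s}\qquad(0<\varepsilon\le1),$$
*where $C$ depends only on $\sigma,R,L,\Xi,q$. In particular, $\dim_2\mathcal M\le4d/s$. If $s=2$, the following also hold.*

1. *The set $\mathcal M$ is the image of a bounded subset of $\mathbb R^d$ under a Lipschitz map into $L^1(\sigma)$. If $\theta\mapsto\mu_\theta$ is injective, then $\dim_1\mathcal M=d$.*
2. *For almost every $\theta$ there is $C_\theta$ such that $W_{2,\sigma}^{\rm LOT}(\mu_\theta,\mu_{\theta'})\le C_\theta|\theta-\theta'|^{1/2}$ for all $\theta'\in\Xi$.*

Given $\theta_1,\dots,\theta_N\in\Xi$, let $B$ be the Gram matrix of the centered maps $T_{\theta_i}-\frac1N\sum_jT_{\theta_j}$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values used by LOT Wassmap.

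**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for all $N$, all $\theta_1,\dots,\theta_N\in\Xi$ and all $k\ge1$,*
$$\frac1N\sum_{j>k}\lambda_j\le Ck^{-s/(2d)}.$$

*Proof.* By Theorem 3.1 and the boundedness of $\mathcal M$, there are $k$ maps such that every $T_\theta$ is within $Ck^{-s/(4d)}$ of one of them in $L^2(\sigma)$. The left side is the least mean squared distance from the $T_{\theta_i}$ to an affine subspace of dimension at most $k$. Use the span of these $k$ maps. ∎

### 3.1. A midpoint inequality

The first lemma is an $L^1$ version, for couplings, of the error bounds of Mérigot [12] and of Cazelles, Pauwels and Portales [3]. The idea of playing the Fenchel–Young gap against the average regularity of a convex function is theirs.

**Lemma 3.3.** *Let $\sigma$ be admissible, let $\nu\in\mathcal P_R$, and let $(U,Y)$ be a coupling of $\sigma$ and $\nu$. Put $\delta=F(\nu)-\mathbb E\langle U,Y\rangle$. Then*
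$$\mathbb E|Y-T_\sigma^\nu(U)|\le K_\sigma\sqrt{8R\delta}.$$

*Proof.* Write $T_\sigma^\nu=\nabla\phi$ with $\phi$ convex and $R$-Lipschitz. Let $g(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle$. Since $g(U,\nabla\phi(U))=0$ and $Y$ has the law of $\nabla\phi(U)$, we have $\mathbb Eg(U,Y)=\delta$.

Fix $j$ and $h>0$. The two numbers $\phi(x\pm he_j)-\phi(x)\mp h\partial_j\phi(x)$ are nonnegative, and their sum is
$$\Gamma(x)=\phi(x+he_j)+\phi(x-he_j)-2\phi(x).$$
From $\phi^*(y)\ge\langle x\pm he_j,y\rangle-\phi(x\pm he_j)$ we therefore get
$$h\,|y_j-\partial_j\phi(x)|\le g(x,y)+\Gamma(x).$$
The integral of $\Gamma$ over a line parallel to $e_j$ equals $h^2$ times the total increase of $\partial_j\phi$ on that line. It is thus at most $2Rh^2$, and
$$\mathbb E|Y_j-\partial_j\phi(U)|\le\delta/h+2RS_jh.$$
Optimize over $h$ and sum over $j$. ∎

**Lemma 3.4.** *Let $\sigma$ be admissible and let $(X,X')$ be any coupling of $\nu,\nu'\in\mathcal P_R$. Let $\bar\nu$ be the law of $(X+X')/2$, and put $D=F(\nu)+F(\nu')-2F(\bar\nu)$. Then $D\ge0$ and*
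$$\|T_\sigma^\nu-T_\sigma^{\nu'}\|_1\le\mathbb E|X-X'|+4K_\sigma\sqrt{RD}.$$

*Proof.* Glue in a variable $U\sim\sigma$ that is optimally coupled with $(X+X')/2$. The deficits $\delta=F(\nu)-\mathbb E\langle U,X\rangle$ and $\delta'=F(\nu')-\mathbb E\langle U,X'\rangle$ are nonnegative and add up to $D$. Apply Lemma 3.3 to $(U,X)$ and $(U,X')$. The triangle inequality and $\sqrt\delta+\sqrt{\delta'}\le\sqrt{2D}$ finish the proof. ∎

Bounding $D$ by (1) gives the estimate
$$\|T_\sigma^\nu-T_\sigma^{\nu'}\|_1\le W_2(\nu,\nu')+4K_\sigma\sqrt{RM_\sigma W_2(\nu,\nu')}, \tag{2}$$
which corresponds to the known exponent $1/4$ in $L^2$. The gain in Theorem 3.1 comes from the fact that, along a family, $D$ is essentially a second difference of a single, almost convex function.

### 3.2. Proof of Theorem 3.1

Write $F(\theta)=F(\mu_\theta)$, $\varrho=|\theta-\theta'|$ and $c_0=2M_\sigma L$. For a function $G$ on $\Xi$, put
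$$\mathsf DG=G(\theta)+G(\theta')-2G\big(\tfrac{\theta+\theta'}2\big).$$
By (1), $F$ is Lipschitz on $\Xi$. For the coupling of Definition 2.1, the quantity $D$ of Lemma 3.4 satisfies $0\le D\le\mathsf DF+c_0\varrho^s$.

*Step 1: Convexification.* Fix $r\in(0,1]$ and let $\kappa=r^{s-2}\ge1$. Put $\eta=c_0r^s$ if $s<2$, and $\eta=0$ if $s=2$. In both cases $c_0\varrho^s\le\eta+c_0\kappa\varrho^2$.

The function $G(\theta)=F(\theta)+2c_0\kappa|\theta|^2$ is $C\kappa$-Lipschitz on $\Xi$, and $\mathsf DG=\mathsf DF+c_0\kappa\varrho^2$. Hence $0\le D\le\mathsf DG+\eta$. By Lemma A.1, there is a convex $C\kappa$-Lipschitz function $H$ on $\mathbb R^d$ with $G-d\eta\le H\le G$ on $\Xi$. Thus $D\le\mathsf DH+(2d+1)\eta$, and Lemma 3.4 gives
$$\|T_\theta-T_{\theta'}\|_1^2\le C(\varrho^2+\mathsf DH+\eta). \tag{3}$$

*Step 2: Change of coordinates.* Choose subgradients $p(\theta)\in\partial H(\theta)$. Following Minty [14], define
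$$\Phi(\theta)=\theta+p(\theta)/\kappa.$$
The set $\Phi(\Xi)$ lies in a ball that does not depend on $r$. The subgradient inequalities at $\theta$ and $\theta'$, evaluated at the midpoint, give
$$0\le\mathsf DH\le\tfrac12\langle p(\theta)-p(\theta'),\theta-\theta'\rangle.$$
Expanding the square shows that $\kappa|\Phi(\theta)-\Phi(\theta')|^2\ge\varrho^2+4\,\mathsf DH$. So (3) becomes
$$\|T_\theta-T_{\theta'}\|_1^2\le C\big(\kappa|\Phi(\theta)-\Phi(\theta')|^2+\eta\big). \tag{4}$$

*Step 3: Covering.* Cover $\Phi(\Xi)$ by $Cr^{-d}$ sets of diameter $r$. By (4), the corresponding subsets of $\mathcal M$ have $L^1$-diameter at most $Cr^{s/2}$. Since
$$\|T_\theta-T_{\theta'}\|_q^q\le(2R)^{q-1}\|T_\theta-T_{\theta'}\|_1, \tag{5}$$
their $L^q$-diameter is at most $Cr^{s/(2q)}$. This proves the covering bound.

*Step 4: The case $s=2$.* Now $\kappa=1$ and $\eta=0$. The map $\Phi$ is injective, and (4) says that $\Phi(\theta)\mapsto T_\theta$ is Lipschitz into $L^1(\sigma)$.

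If $\theta\mapsto\mu_\theta$ is injective, so is $\theta\mapsto T_\theta$. This map is continuous by (2), so $\mathcal M$ is homeomorphic to $\Xi$. Hausdorff dimension dominates topological dimension [8, Chapter VII], which gives $\dim_1\mathcal M=d$.

Finally, by Alexandrov's theorem, the convex function $H$ has a second-order Taylor expansion at almost every $\theta$. At such a point $\mathsf DH=O(\varrho^2)$ as $\theta'\to\theta$. Assertion 2 follows from (3), (5) and the boundedness of the maps. ∎

## 4. Lower bounds for point clouds

In this section $\sigma$ is admissible and positive, and $\mu=\sum_{i=1}^kw_i\delta_{y_i}$ has distinct atoms and positive weights. For $v=(v_1,\dots,v_k)\in L^2(\mu)$, let $\mu_v=(\mathrm{id}+v)_\sharp\mu$ and $T_v=T_\sigma^{\mu_v}$.

Call $v$ *small* if $\max_i|v_i|<\frac14\min_{i\ne j}|y_i-y_j|$. For small $v,v'$, the atom of $\mu_{v'}$ nearest to $y_i+v_i$ is $y_i+v_i'$. Therefore
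$$W_2(\mu_v,\mu_{v'})=\|v-v'\|_\mu,\qquad \|T_v-T_{v'}\|_1\ge\sum_iw_i|v_i-v_i'|. \tag{6}$$
In particular, a small ball in any subspace of $L^2(\mu)$ parametrizes a flat family.

Call $v$ a *compatible direction* if $\mathrm{id}+tv$ is compatible for all sufficiently small $|t|$.

**Lemma 4.1.** *The compatible directions form a linear subspace $\mathcal K\subset L^2(\mu)$ of codimension at least $(n-1)(k-1)$. For every small $v\in\mathcal K$, the map $\mathrm{id}+v$ is compatible.*

*Proof.* Write $T_0=\nabla\max_i\ell_i$, with $\ell_i$ affine of slope $y_i$. Write $i\sim j$ if exactly $\ell_i$ and $\ell_j$ are maximal at some point $x_{ij}\in\Omega$. The two cells then share a facet normal to $y_i-y_j$.

Three of the $\ell_i$ cannot agree on a hyperplane, because one would be a convex combination of the other two and would have a null cell. So triple ties have codimension at least two. A generic segment in $\Omega$ avoids them, and hence the graph $\sim$ is connected. Define
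$$\mathcal K=\{v:\ v_i-v_j\in\mathbb R(y_i-y_j)\text{ whenever }i\sim j\}.$$
The edges of a spanning tree impose $(n-1)(k-1)$ independent conditions, which gives the codimension bound.

If $v$ is small and $\mathrm{id}+v$ is compatible, then $\mu_v$ and $\mu$ have the same cells. Comparing facet normals gives $v\in\mathcal K$.

Conversely, let $v\in\mathcal K$ be small. The field $(\mathrm{id}+v)\circ T_0$ is piecewise constant, and its jump across each facet is a positive multiple of the jump of $T_0$. Its distributional derivative is therefore symmetric and positive semidefinite on the convex set $\Omega$. It is thus the gradient of a convex function, and equals $T_v$. ∎

**Theorem 4.2.** *Let $V\subset L^2(\mu)$ be a subspace of dimension $d$, and let $d_0=\dim(V\cap\mathcal K)$. Let $\Xi\subset V$ be a closed ball about $0$ consisting of small vectors. The flat family $\{\mu_v\}_{v\in\Xi}$ satisfies*
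$$d_0+q(d-d_0)\le\dim_q\mathcal M\le qd.$$
*In particular:*

1. *For $q>1$, we have $\dim_q\mathcal M=d$ if and only if every direction in $V$ is compatible.*
2. *If $d\le(n-1)(k-1)$, then $\dim_2\mathcal M=2d$ for almost every $V$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, let
$$\Pi(v)=\left(\frac{y_i+v_i-y_j-v_j}{|y_i+v_i-y_j-v_j|}\right)_{i\sim j}.$$
This map is smooth near $0$, and its differential at $0$ has kernel $\mathcal K$. We claim that, for $v,v'$ near $0$,
$$\|T_v-T_{v'}\|_q^q\ge c\,|\Pi(v)-\Pi(v')|. \tag{7}$$

Choose a convex body in $\Omega$ that meets every cell in positive volume. By (2), it meets every cell of $\mu_v$ when $v$ is near $0$. Lemma A.2 then shows that the affine pieces of the potential of $T_v$, suitably normalized, converge to the $\ell_i$ as $v\to0$.

Fix $i\sim j$, and take a small cylinder in $\Omega$ centered at $x_{ij}$ with axis parallel to $y_i-y_j$. For $v$ near $0$, only cells $i$ and $j$ meet this cylinder. They are separated by the graph of an affine function $a_v$ over its base, with unit normal $\Pi_{ij}(v)$.

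The volume between the graphs of $a_v$ and $a_{v'}$ is the $L^1$ norm of $a_v-a_{v'}$. All norms on affine functions are equivalent, so this volume is at least
$$c|\nabla a_v-\nabla a_{v'}|\ge c|\Pi_{ij}(v)-\Pi_{ij}(v')|.$$
Between the graphs, $f_\sigma\ge c$ and $|T_v-T_{v'}|\ge\frac12|y_i-y_j|$. This proves (7).

The differential of $\Pi|_V$ at $0$ has rank $d-d_0$. So there are smooth coordinates $(\xi,\zeta)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$ near $0\in V$ in which $\zeta$ consists of components of $\Pi$. By (6) and (7),
$$\|T_v-T_{v'}\|_q\ge c\big(|\xi-\xi'|+|\zeta-\zeta'|^{1/q}\big).$$
A subset of this neighborhood whose image has diameter $\varepsilon$ therefore has volume at most $C\varepsilon^{d_0+q(d-d_0)}$. The mass distribution principle gives the lower bound.

If $V\subset\mathcal K$, then $v\mapsto T_v=(\mathrm{id}+v)\circ T_0$ is affine and injective, so the dimension is $d$. Together with the lower bound, this proves assertion 1. Assertion 2 holds because $V\cap\mathcal K=\{0\}$ for almost every $V$ when $d\le\operatorname{codim}\mathcal K$. ∎

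## 5. Lower bounds for families of limited smoothness

We now show that Theorem 3.1 is sharp for all $s$, $q$ and $d$, within the class of references considered in [4].

**Theorem 5.1.** *Let $n\ge2$ and $d\ge1$. There is a reference $\sigma$ on a box in $\mathbb R^n$, with density between $\frac12$ and $\frac32$ times the uniform density, that has the following property. For all $s\in[1,2]$ and $\varepsilon>0$, there are a cube $\Xi\subset\mathbb R^d$, a template $\mu$, and a $C^{1,s-1}$ map $\theta\mapsto h_\theta\in L^2(\mu)$ such that the measures $\mu_\theta=(h_\theta)_\sharp\mu$ are supported in a fixed ball and:*

1. *$|\theta-\theta'|\le W_2(\mu_\theta,\mu_{\theta'})\le(1+\varepsilon)|\theta-\theta'|$;*
2. *the set $\{h_\theta\}$ is $\varepsilon$-compatible;*
3. *$\dim_q\mathcal M=2qd/s$ for all $1\le q<\infty$.*

*For the uniform reference on the same box, the statement holds with assertion 3 replaced by $\dim_q\mathcal M\ge3qd/(2s)$.*

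The proof places independent transport problems in parallel bands and drives them at increasing frequencies. Assembling many scales in one source is a standard device for instability examples; see [10]. The choice of frequencies follows Assouad's snowflake embedding [1].

### 5.1. Building blocks

Let $Q=[-1,1]\times[-3,3]$.

**Definition 5.2.** A *block of scale $m$ and exponent $\gamma$* consists of a function $f:Q\to[\frac12,\frac32]$ with mean $1$, and of measures $\sum_jp_j\delta_{y_j+tv_j}\in\mathcal P_4$, $t\in[0,1]$. We require the following of these measures and of their optimal maps $\nabla\phi_t$ from $\frac1{12}f\,dx$.

- **(B1)** The atoms are distinct, and each $v_j$ is parallel to $e_1$.
- **(B2)** $\nabla\phi_t=\pm4e_2$ in a neighborhood of the side $x_2=\pm3$.
- **(B3)** The set where $|\nabla\phi_t-\nabla\phi_{t'}|\ge\frac12$ has area at least $cm|t-t'|$.
- **(B4)** $\big(\sum_jp_j|v_j|^2\big)^{1/2}\le m^\gamma$.

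**Lemma 5.3.** *For an absolute constant $c>0$ and all sufficiently small $m=2^{-j}$, there is a block of exponent $2$. There is also a block of exponent $3/2$ with $f\equiv1$.*

The proof is in Appendix B.

### 5.2. Proof of Theorem 5.1

It suffices to treat $n=2$. In higher dimensions, multiply $\sigma$ by a uniform measure and give all atoms zero additional coordinates. Assume $\varepsilon\le\frac12$, and use blocks of exponent $\gamma\in\{2,\frac32\}$.

*Step 1: The reference.* Let $l_b=1/(b(b+1))$ for $b\ge1$. Divide $[-1,1]\times[0,6)$ from the bottom up into horizontal bands of heights $6l_b$. Let $o_b$ be the central height of band $b$, and parametrize that band by $x=(\xi_1,o_b+l_b\xi_2)$ with $\xi\in Q$.

Give the first $d$ bands the density $\frac1{12}$. To the remaining bands assign $2d$ blocks of scale $2^{-j}$ for each $j\ge j_0$, in increasing order of $j$. A band whose block has density function $f$ receives the density $\frac1{12}f(\xi)$. This defines $\sigma$. Band $b$ has mass $l_b$, and $l_b\ge cj^{-2}$ for bands of scale $2^{-j}$.

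*Step 2: The transport maps.* Let $\Xi=[0,l_d^{3/2}]^d$. Given $\theta\in\Xi$ and numbers $t_b\in[0,1]$, define a function $\psi$ on band $b$, up to an additive constant, by
$$\psi(x)=\begin{cases}(o_b+\theta_b/\sqrt{l_b})\,x_2,&b\le d,\\[2pt] o_bx_2+\varepsilon l_b^2\,\phi^{(b)}_{t_b}(\xi),&b>d.\end{cases}$$
For $b>d$ its gradient is $(\varepsilon l_b^2\partial_1\phi,\ o_b+\varepsilon l_b\partial_2\phi)$. In every band, $|\partial_2\psi-o_b|\le2l_b$.

By (B2), $\psi$ is an affine function of $x_2$ on each side of the boundary between two bands, and its slope increases across that boundary. We can therefore choose the constants so that $\psi$ is continuous. It is then locally convex, hence convex, so $\nabla\psi$ is an optimal map. Its target has countably many distinct atoms in a fixed ball. Their masses do not depend on $\theta$ or on the $t_b$.

*Step 3: The family.* Let $\mu$ be the target when $\theta=0$ and all $t_b=0$. Let $g_\theta$ move the atom of band $b\le d$ by $\theta_be_2/\sqrt{l_b}$ and fix all other atoms. By Step 2, $g_\theta$ is compatible. Also $\|g_\theta-g_{\theta'}\|_\mu=|\theta-\theta'|$.

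For $b>d$, let $V_b\in L^2(\mu)$ equal $\varepsilon l_b^2$ times the block velocities on the atoms of band $b$, and zero elsewhere. Put $\omega_j=2^{\gamma j/s}$. Assign to the $2d$ bands of scale $2^{-j}$ the functions
$$t_b(\theta)=\tfrac12(1+\cos\omega_j\theta_i)\quad\text{and}\quad t_b(\theta)=\tfrac12(1+\sin\omega_j\theta_i),\qquad i=1,\dots,d.$$
Set
$$h_\theta=g_\theta+\sum_{b>d}t_b(\theta)V_b.$$
Then $T_\theta=\nabla\psi$ with $t_b=t_b(\theta)$.

By (B4), $\|V_b\|_\mu\le\varepsilon l_b2^{-\gamma j}$, while $\|t_b\|_{C^{1,s-1}}\le C\omega_j^s=C2^{\gamma j}$. So the series converges in $C^{1,s-1}$, with norm at most $C\varepsilon$. After rescaling $\varepsilon$, this gives assertion 2 and the upper bound in assertion 1.

For the lower bound in assertion 1, project the measures onto the second coordinate. By (B1), only the first $d$ atoms move in this projection, and their order among all atoms is preserved. The projected measures are therefore at distance exactly $|\theta-\theta'|$.

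*Step 4: The dimension.* Suppose that $r=\max_i|\theta_i-\theta_i'|$ is small and positive. Take the largest $j$ with $\omega_jr\le1$. Then $\omega_jr\ge\frac14$, so some band of scale $2^{-j}$ has $|t_b(\theta)-t_b(\theta')|\ge c$. Applying (B3) in that band gives
$$\|T_\theta-T_{\theta'}\|_q^q\ge c\,l_b^{1+2q}2^{-j}\ge\frac{c\,r^{s/\gamma}}{\log^{2+4q}(1/r)}. \tag{8}$$
The mass distribution principle, on a small subcube, now yields $\dim_q\mathcal M\ge D$ for every $D<\gamma qd/s$. For $\gamma=2$, Theorem 3.1 supplies the matching upper bound. ∎

**Remark 5.4.** In the blocks of exponent $2$, the moving atoms have speed $a=\alpha m^2$ for an absolute constant $\alpha$. Properties (B1) and (B2) persist for all $t\ge0$ with $at\le\tau_0$, where $\tau_0$ is absolute (Appendix B, Step 1). We may thus fix $\theta=0$ and take $t_b=\tau/a_b$ for $\tau\in[0,\tau_0]$. The resulting family is affine in $\tau$, so its embedding has dimension at most $2$. At $\tau=a_b$, however, the computation in (8) gives
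$$\|T_\tau-T_0\|_2\ge c\,\tau^{1/4}\log^{-5}(1/\tau).$$
Hence no Hölder estimate for this family could give a dimension bound below $4$.

**Remark 5.5.** For the uniform reference on a convex body, [15] proves that $\|T_\sigma^\nu-T_\sigma^{\nu'}\|_2\le CW_2(\nu,\nu')^{1/3}$ on $\mathcal P_R$. So for the uniform reference on our box, the largest dimension is exactly $3d$ when $s=1$ and exactly $2d$ when $s=2$. For this particular reference and $1<s<2$, we know only that it lies between $d\max\{2,3/s\}$ and $d\min\{3,4/s\}$.

## 6. Example: a rotation manifold

Doubling also occurs for measures with densities. The following is an absolutely continuous version of the example in [13].

Let $\sigma$ be uniform on the unit disc, let $u_\theta=(\cos\theta,\sin\theta)$, and put
$$T_\theta(x)=\nabla\big(\tfrac12|x|^2+|\langle x,u_\theta\rangle|\big)=x+\operatorname{sign}\langle x,u_\theta\rangle\,u_\theta,\qquad\theta\in[0,\pi].$$
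The targets are the rotations of the uniform measure on two separated half-discs, so they form a family of order $2$. With $t=|\theta-\theta'|$, the two signs disagree on a set of measure $t/\pi$. Hence
$$\|T_\theta-T_{\theta'}\|_2^2=2-2\big(1-\tfrac{2t}\pi\big)\cos t=\tfrac4\pi t+O(t^2).$$
Thus $\dim_2\mathcal M=2$. The polygon through $N$ equally spaced samples has LOT length asymptotic to $2\sqrt N$, although its Wasserstein length stays bounded.

The Fourier series of the triangle wave gives
$$\big(1-\tfrac{2t}\pi\big)\cos t=\frac4{\pi^2}+\sum_{l\ge1}A_l\cos2lt,\qquad A_l=\frac4{\pi^2}\Big(\frac1{(2l-1)^2}+\frac1{(2l+1)^2}\Big).$$
For equally spaced samples, the circulant matrix $B/N$ therefore has limiting eigenvalues $A_l/2$, each of multiplicity two. The limiting variance left after $k$ components is asymptotic to $4/(\pi^2k)$. So Corollary 3.2 is sharp for smooth curves.

## References

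[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983).

[2] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.* 44 (1991).

[3] E. Cazelles, E. Pauwels, L. Portales, Statistical estimation of Monge transport maps via Brenier potentials, arXiv:2604.22366.

[4] A. Cloninger, K. Hamm, V. Khurana, C. Moosmüller, Linearized Wasserstein dimensionality reduction with approximation guarantees, arXiv:2302.07373.

[5] A. Delalande, Q. Mérigot, Quantitative stability of optimal transport maps under variations of the target measure, *Duke Math. J.* 172 (2023).

[6] N. Gigli, On Hölder continuity-in-time of the optimal transport map towards measures along a curve, *Proc. Edinb. Math. Soc.* 54 (2011).

[7] K. Hamm, N. Henscheid, S. Kang, Wassmap: Wasserstein isometric mapping for image manifold learning, *SIAM J. Math. Data Sci.* 5 (2023).

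[8] W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton, 1941.

[9] D. H. Hyers, S. M. Ulam, Approximately convex functions, *Proc. Amer. Math. Soc.* 3 (1952); C. T. Ng, K. Nikodem, On approximately convex functions, ibid. 118 (1993).

[10] C. Letrouit, Unstable optimal transport maps, preprint, 2025.

[11] C. Letrouit, Q. Mérigot, Embedding large subsets of Wasserstein spaces into Banach spaces, arXiv:2610.12029.

[12] Q. Mérigot, preprint on the sharp stability of Brenier maps, 2026, as quoted in [11, Section 2.1].

[13] Q. Mérigot, A. Delalande, F. Chazal, Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space, *AISTATS*, 2020.

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[15] OpenAI, Sharp one-third stability of Brenier maps, preprint, September 2026, github.com/openai/math.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.

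[17] W. Wang, D. Slepčev, S. Basu, J. A. Ozolek, G. K. Rohde, A linear optimal transportation framework for quantifying and visualizing variations in sets of images, *Int. J. Comput. Vis.* 101 (2013).

[18] S. Wang, X. Wang, One-third Hölder stability of optimal transport maps from log-concave sources, arXiv:2611.05534.

## Appendix A. Helper Lemmas

The first lemma is a Lipschitz form of the stability theorem for approximately convex functions [9].

**Lemma A.1.** *Let $G$ be $\Lambda$-Lipschitz on $\Xi$, with $\mathsf DG\ge-\eta$ for all $\theta,\theta'\in\Xi$. There is a convex $\Lambda$-Lipschitz function $H$ on $\mathbb R^d$ with $G-d\eta\le H\le G$ on $\Xi$.*

*Proof.* Consider $e(t)=G((1-t)\theta+t\theta')-(1-t)G(\theta)-tG(\theta')$ on $[0,1]$. By symmetry we may assume that it is maximal at some $t_0\le\frac12$. Then
$$2e(t_0)\le e(0)+e(2t_0)+\eta\le e(t_0)+\eta,$$
so $e\le\eta$. By induction, $G$ satisfies Jensen's inequality for $d+1$ points up to an error $d\eta$.

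The convex envelope $G_0$ of $G$ is an infimum over convex combinations of $d+1$ points [16, Corollary 17.1.5]. Hence $G-d\eta\le G_0\le G$. Put
$$H(\theta)=\inf_{\xi\in\Xi}\big(G_0(\xi)+\Lambda|\theta-\xi|\big).$$
This function is convex and $\Lambda$-Lipschitz. On $\Xi$ it is at most $G_0\le G$, and it is at least $G-d\eta$ because $G$ is $\Lambda$-Lipschitz. ∎

**Lemma A.2.** *Given a convex body $K$ and $R,\delta>0$, there is $\delta'>0$ with the following property. Let $\phi=\max_j\ell_j$ and $\phi'=\max_j\ell_j'$ be finite maxima of affine functions with slopes of norm at most $R$. Suppose that each piece is maximal somewhere in $K$, and that*
$$\|\nabla\phi-\nabla\phi'\|_{L^1(K)}+\max_j|\nabla\ell_j-\nabla\ell_j'|\le\delta'.$$
*Then, after adding a common constant to the $\ell_j'$, we have $|\ell_j-\ell_j'|\le\delta$ on $K$ for every $j$.*

*Proof.* Normalize $\phi-\phi'$ to have mean zero on $K$. This function is $2R$-Lipschitz, and by Poincaré's inequality its $L^1$ norm is at most $C\delta'$. Its supremum norm therefore tends to zero with $\delta'$, at a rate depending only on $K$ and $R$. The intercept of $\ell_j$ equals $\min_{x\in K}(\phi(x)-\langle\nabla\ell_j,x\rangle)$, and likewise for $\ell'_j$. The claim follows. ∎

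## Appendix B. Construction of the Blocks

Here we prove Lemma 5.3.

### B.1. Exponent 3/2

We use the three-atom example of [15]. Let $f\equiv1$ and
$$\phi_t(x)=\max\{4|x_2|,\ m(2+tx_1)\}.$$
The middle cell is $\{|x_2|\le m(2+tx_1)/4\}$. Its area is $2m$ for every $t$, and the other two cells have equal areas. Only the middle atom moves, with velocity $me_1$. This gives (B1), (B2) and (B4). The middle cells at times $t$ and $t'$ have a symmetric difference of area $m|t-t'|/2$, on which the gradients differ by at least $4$. This gives (B3).

### B.2. Exponent 2

We stack about $1/m$ thin cells and move their atoms alternately left and right, by distances of order $m^2$. The density also alternates, so that the resulting changes in the potential accumulate to order $m$. This moves an interface across which the map has a jump of order one.

Let $M=1/m$ and $a=\alpha m^2$. We will choose $\alpha$ and $\delta$ to be small absolute constants, and then take $m$ small. The constants $C$, and those implied by $O(\cdot)$, do not depend on $\alpha,\delta,m$.

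**The density.** Put $f=1$ for $x_1>0$, and
$$f(x)=f_i(x_1):=1+(-1)^i\big(x_1+\tfrac12\big)\qquad\text{for }x_1\le0,\ \ im\le x_2<(i+1)m,\ \ i\in\mathbb Z.$$
Then $\frac12\le f\le\frac32$, and
$$\int_{-1}^0f_i\,dx_1=1,\qquad\int_{-1}^0x_1f_i\,dx_1=-\frac12+\frac{(-1)^i}{12}. \tag{9}$$

**The atoms.** For $|i|\le M$ take a *left* atom $((-1)^iat,\ im)$ and a *right* atom $(1,im)$. Add a *top* atom $4e_2$ and a *bottom* atom $-4e_2$. Their masses are defined to be those of the cells of
$$\phi_0(x)=\max\big\{\max(x_1,0)+P(x_2),\ 4(|x_2|-2)\big\},\qquad P(z)=\max_{|i|\le M}\big(imz-\tfrac12(im)^2\big).$$
All these masses are positive. Properties (B1) and (B4) are immediate.

Denote the left and right affine pieces of $\phi_t$ by
$$\ell_{i,t}(x)=(-1)^iatx_1+imx_2+c_i(t),\qquad \ell'_{i,t}(x)=x_1+imx_2+c_i'(t).$$
Write $u_t(x)=\max_i\ell_{i,t}(x)$ and $x_1+w_t(x_2)=\max_i\ell'_{i,t}(x)$. Let $A_t$ be the union of the right cells. On $A_t\triangle A_{t'}$, the first components of $\nabla\phi_t$ and $\nabla\phi_{t'}$ differ by at least $1-a\ge\frac12$. So (B3) will follow from
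$$|A_t\triangle A_{t'}|\ge cm|t-t'|. \tag{10}$$

*Step 1: Coarse localization.* For $0\le at\le\frac12$, estimate (2) gives
$$\|\nabla\phi_t-\nabla\phi_0\|_{L^1(Q)}\le C\sqrt{at}. \tag{11}$$
By Lemma A.2, there is $\tau_0\in(0,\frac12]$, depending only on $\delta$, such that for $at\le\tau_0$ we can normalize $\phi_t$ to have every affine piece within $\delta$ of its initial value on $Q$. We take $m$ so small that $a\le\tau_0$. For $\delta<\frac1{16}$ there are three consequences.

First, $P(\pm3)=\frac52$, so at $x_2=\pm3$ the top or bottom piece initially exceeds all others by at least $\frac12$. This proves (B2).

Second, $P\ge0$, so the top cell lies in $\{x_2>\frac32\}$ and the bottom cell in $\{x_2<-\frac32\}$. In the strip $|x_2|\le\frac32$, we have $A_t=\{x_1>H_t(x_2)\}$ up to a null set, where
$$H_t(x_2)+w_t(x_2)=u_t(H_t(x_2),x_2),\qquad|H_t|\le2\delta. \tag{12}$$
Here we used $|\partial_1u_t|\le at<1$ and the fact that $u_t$ and $w_t$ are within $\delta$ of $P$.

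Third, at $x_2=1$ the maxima defining $u_t$ and $w_t$ are attained only at indices $i>M/2$. Indeed, $P(1)=\frac12$, while $im-\frac12(im)^2\le\frac38$ for $i\le M/2$. Likewise, at $x_2=-1$ they are attained only at indices $i<-M/2$.

*Step 2: Mass balance.* From now on $t,t'\in[0,1]$. For $|i|\le M/2$, let $x_2=g_{i,t}(x_1)$ be the curve on which $\max_{j\le i}\ell_{j,t}=\max_{j>i}\ell_{j,t}$. The difference of these maxima is monotone in $x_2$ with rate at least $m$, and is $2a$-Lipschitz in $x_1$. So $g_{i,t}$ is well defined and $2\alpha m$-Lipschitz. Define the height $z_{i,t}$ in the same way from the right pieces. By Step 1, both lie in $(-1,1)$. At $t=0$, both equal $(i+\frac12)m$.

The set $\{x_2<g_{i,t}(x_1)\}\setminus A_t$ is the union of the bottom cell and the left cells with index at most $i$. The set $\{x_2<z_{i,t}\}\cap A_t$ is the union of the right cells with index at most $i$. Neither mass depends on $t$.

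Put $\eta=|A_t\triangle A_{t'}|$, and let $\Delta$ denote the value at $t$ minus the value at $t'$. Replacing $A_{t'}$ by $A_t$ changes each of the two masses by at most $\frac32\eta$. Therefore
$$\Big|\int_{Q\setminus A_t}\Delta\mathbf 1_{\{x_2<g_i\}}\,f\,dx\Big|\le\tfrac32\eta,\qquad\Big|\int_{A_t}\Delta\mathbf 1_{\{x_2<z_i\}}\,f\,dx\Big|\le\tfrac32\eta.$$
Since $|H_t|\le2\delta$, these inequalities imply
$$\Big|\int_{-1}^0\int_{g_{i,t'}(x_1)}^{g_{i,t}(x_1)}f\,dx_2\,dx_1\Big|\le C\eta+C\delta\|\Delta g_i\|_\infty,\qquad|\Delta z_i|\le2\eta. \tag{13}$$

*Step 3: Fine localization.* Take $t'=0$. Then $\eta\le C\sqrt\alpha\,m$ by (11), and the oscillation of $\Delta g_i$ on $[-1,1]$ is at most $4\alpha m$. If $\Delta g_i$ vanishes somewhere, then $\|\Delta g_i\|_\infty\le4\alpha m$. Otherwise the integral in (13) has absolute value at least $\frac12(\|\Delta g_i\|_\infty-4\alpha m)$. For small $\delta$ and $\alpha$, both cases give
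$$\big\|g_{i,t}-(i+\tfrac12)m\big\|_\infty+\big|z_{i,t}-(i+\tfrac12)m\big|\le C\sqrt\alpha\,m\le m/4. \tag{14}$$

The curves are thus strictly ordered. For $|i|<M/2$, it follows that $g_{i,t}$ is the line $\ell_{i,t}=\ell_{i+1,t}$, and that $z_{i,t}$ is the height at which $\ell'_{i,t}=\ell'_{i+1,t}$. Moreover, the line $g_{i,t}$ stays in the strip $im<x_2<(i+1)m$.

*Step 4: Accumulation.* Return to arbitrary $t,t'$, and put $\omega=2\alpha m(t-t')$. For $|i|<M/2$,
$$\Delta g_i(x_1)=\beta_i+(-1)^i\omega x_1,\qquad\beta_i=(\Delta c_i-\Delta c_{i+1})/m.$$
By (14) we may replace $f$ by $f_i$ in (13). Then (9) gives
$$\Big|\beta_i-(-1)^i\frac\omega2+\frac\omega{12}\Big|\le C\eta+C\delta(|\beta_i|+|\omega|).$$
For small $\delta$ this implies $|\beta_i|\le C(\eta+|\omega|)$, and hence
$$\beta_i=(-1)^i\frac\omega2-\frac\omega{12}+O(\eta+\delta|\omega|).$$
Multiply by $m$ and sum over consecutive indices. The alternating terms cancel up to $O(m|\omega|)$, so
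$$\Delta c_i=\Delta c_0+\frac\omega{12}\,im+O(\mathcal E),\qquad\mathcal E:=\eta+(\delta+m)|\omega|.$$
On the right, $\Delta c_i'-\Delta c_{i+1}'=m\Delta z_i$. So (13) gives $\Delta c_i'=\Delta c_0'+O(\eta)$.

If $|x_2|\le\frac14$, then by (14) every maximizing index in $u_t,u_{t'},w_t,w_{t'}$ satisfies $|im-x_2|\le m$. A difference of two maxima lies between the differences of the pieces at the two maximizing indices. Since $a|t-t'|=m|\omega|/2$, we obtain
$$\Delta u(x)-\Delta w(x_2)=b+\frac\omega{12}x_2+O(\mathcal E)\qquad(|x_2|\le\tfrac14), \tag{15}$$
where $b=\Delta c_0-\Delta c_0'$ does not depend on $x$.

*Step 5: Motion of the interface.* Subtracting the equations (12) at $t$ and $t'$ gives
$$|\Delta u(H_{t'}(x_2),x_2)-\Delta w(x_2)|\le(1+a)|\Delta H(x_2)|.$$
Integrate over $|x_2|\le\frac14$ and use (15):
$$2\eta\ge2\int_{-1/4}^{1/4}|\Delta H|\,dx_2\ge\int_{-1/4}^{1/4}\Big|b+\frac\omega{12}x_2\Big|\,dx_2-C\mathcal E\ge\frac{|\omega|}{192}-C\eta-C(\delta+m)|\omega|.$$
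For small $\delta$ and $m$, this yields $\eta\ge c|\omega|=2c\alpha m|t-t'|$. This is (10), and the proof of Lemma 5.3 is complete. ∎
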